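\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ai}{\mathfrak{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Rank in Logarithmic Barrier Minimization\\ over the Spectrahedron with Wishart Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimizer of $-\sum_{i=1}^d\log\ip{A_i}{X}$ over $n\times n$ positive semidefinite matrices of unit trace, when the $A_i$ are independent Wishart matrices with $k$ degrees of freedom. This program relaxes the maximization of a product of quadratic forms on the sphere, and Frank-Wolfe methods have been observed to converge geometrically on it. We determine the asymptotic rank of its solution when $dk\gg n$. The relaxation ceases to be exact at $d\asymp kn^{-1/3}$, and in this window the rank converges in law to an explicit functional of the Airy point process. Beyond the window the rank is asymptotic to $c\,n^{1/10}(d/k)^{3/10}$, with an explicit constant $c$, until it saturates at $d\asymp kn^3$. In particular, on the benchmark with $k=n$ and $d\asymp n$ the rank grows like $n^{1/10}$, so geometric convergence cannot persist unless the iterates land exactly on a low-dimensional face. We also obtain the rank of the maximum-likelihood estimate of a maximally mixed quantum state from $d\gg n$ uniformly random measurements.
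\end{abstract}

\section{Introduction}
Consider the convex program
\begin{equation}\tag{SC-GMean}\label{prob}
\min_{X\in\cS}\ F(X)\equiv-\sum_{i=1}^d\log\ip{A_i}{X},\qquad \cS=\{X\succeq0:\Tr X=1\},
\end{equation}
where $A_1,\dots,A_d$ are positive semidefinite $n\times n$ matrices, either real ($\beta=1$) or complex ($\beta=2$). It is the main application of the inexact Frank-Wolfe method of Shinde, Narayanan and Saunderson~\cite{SNS}, which extends the method of Zhao and Freund~\cite{ZF}. We study it on the following data.

\begin{definition}[Wishart instance]\label{def:W}
A Wishart instance with parameters $(n,d,k)$ has $A_i=V_iV_i^*/k$, where $V_1,\dots,V_d$ are independent $n\times k$ standard Gaussian matrices over $\mathbb R$ or $\mathbb C$, with entries of unit variance.
\end{definition}

Rescaling an $A_i$ does not change the minimizers of $F$. The \textsc{Rnd} instances of~\cite[Section~7]{SNS} are therefore the case $\beta=1$, $k=n$, with $d$ between $n$ and $1.5n$. Throughout, $d$ and $k$ are functions of $n$, and
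\begin{equation}\tag{A}\label{A}
n\to\infty,\qquad d\to\infty,\qquad dk/n\to\infty,\qquad \log d=o(n).
\end{equation}

\subsection{Questions addressed by this work}
The guarantees in~\cite{SNS,ZF} are of order $d^2/\epsilon$ iterations. On \textsc{Rnd} instances, however, the duality gap reported in~\cite{SNS} decays exponentially. For a Frank-Wolfe method on $\cS$, this is the behavior one expects when the solution has rank one. That would mean the program also solves a nonconvex problem that is NP-hard in the worst case. We therefore ask:
\begin{enumerate}
\item For which $(n,d,k)$ does a Wishart instance have a solution of rank one?
\item When it does not, what is the solution, and what is its rank?
\item When can Frank-Wolfe sustain geometric convergence on these instances?
\end{enumerate}

\paragraph{A candidate solution.} Let $\bar A=\frac1d\sum_iA_i$ and $\sigma=2/(\beta k)$. For fixed $X\in\cS$, the variable $\ip{A_i}{X}$ has mean $1$ and variance $\sigma\|X\|_F^2$. Expanding the logarithm suggests replacing $F(X)/d$ by $1-\ip{\bar A}{X}+\frac\sigma2\|X\|_F^2$. The minimizer of this function is
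\[P=\text{the Euclidean projection of $\bar A/\sigma$ onto $\cS$}.\]
This is only motivation. When $d\ll n^2$, the Hessian of $F$ vanishes on almost the whole matrix space, and rank is in any case unstable under approximation. Our work is to show that $P$ nevertheless gives the right answer.

\subsection{Applications}
\paragraph{Products of quadratic forms.} Problem~\eqref{prob} is the relaxation of $\max_{\|x\|=1}\prod_ix^*A_ix$ studied by Yuan and Parrilo~\cite{YP}. The relaxation is \emph{exact} if and only if some minimizer has rank one. Their rounding guarantee also depends on the rank.

\paragraph{Quantum state tomography.} Measuring $d$ copies of the maximally mixed state with the uniform (covariant) measurement gives $d$ independent uniformly distributed unit vectors in $\mathbb C^n$. The maximum-likelihood estimate is then distributed as the solution of a Wishart instance with $\beta=2$, $k=1$.

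\subsection{Contributions}
The answers depend on the parameter
\begin{equation}\label{tau}
\tau=\frac2\beta\sqrt{\frac{d\,n^{1/3}}{k}}.
\end{equation}
\begin{itemize}
\item Every minimizer $X^\star$ satisfies $\|X^\star-P\|_F/\|P\|_F\to0$ and $\rank X^\star/\rank P\to1$ in probability (Theorem~\ref{thm:compare}).
\item If $\tau\to\tau_0<\infty$, we find the limiting law of the rank. The probability of exactness tends to the probability that the first gap of the Airy$_\beta$ point process is at least $\tau_0$ (Theorem~\ref{thm:rank}). For $k=n$ the transition is at $d\asymp n^{2/3}$.
\item If $\tau\to\infty$, we find the rank to first order (Theorem~\ref{thm:rank}). It is asymptotic to $(1.41\ldots)\,n^{1/10}(d/n)^{3/10}$ for \textsc{Rnd} instances with $d\asymp n$, and to $(0.93\ldots)\,n^{1/10}d^{3/10}$ for tomography with $n\ll d\ll n^3$.
\item Below the transition, the adaptive inexact method of~\cite{SNS} stops after $\mathcal O(\log(1/\epsilon))$ iterations. Above it, rank-one updates cannot achieve error $\mathcal O(1/(t\log^3t))$ unless the iterates land exactly on the face exposed by the dual solution (Section~\ref{sec:FW}).
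\end{itemize}

\subsection{Brief Review of Results on Optimal Rank}
For arbitrary data, the Barvinok--Pataki bound gives a solution of~\eqref{prob} of rank $\mathcal O(\sqrt d)$, and the relaxation is exact for commuting matrices and for two real matrices~\cite[Sections~3.4--3.5]{YP}. We know of no earlier exactness threshold or rank law for Wishart data in the range~\eqref{A}.

Amelunxen and B\"urgisser~\cite{AB} computed the rank distribution for Gaussian semidefinite programs in standard form. For programs of Max-Cut type, Hastings~\cite{Has} and Aspelmeier and Moore~\cite{AM} predicted rank $n^{2/5}$ from condensation onto the edge of a random spectrum. The same picture underlies our result, and our formula returns their exponent at the boundary $k=1$, $d\asymp n$ of its range. See~\cite{BN,ORS} for recent rigorous work on optimal ranks of random semidefinite programs.

In tomography, Scholten and Blume-Kohout~\cite{SBK} showed that in fixed dimension the maximum-likelihood estimate is asymptotically a metric projection. They, and Acharya, Kypraios and Gu\c t\u a~\cite{AKG}, evaluated such projections using the semicircle law. Our comparison with a projection holds even when there are far fewer samples than parameters.

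Our proof uses approximate dual certificates, as in matrix recovery~\cite{Gross}, Mendelson's small-ball method~\cite{Men}, and the tridiagonal method of Ram\'irez, Rider and Vir\'ag~\cite{RRV}. The deterministic arguments of Section~\ref{sec:FW} adapt Garber's analysis of rank-one solutions~\cite{Gar} and the zigzagging bounds of Canon and Cullum~\cite{CC} and Wolfe~\cite{Wolfe}.

\subsection{Notations and Outline}
\paragraph{Notations.} We write $\|\cdot\|$ for the operator norm and $M_+$ for the positive part of a Hermitian matrix. For $a\in\mathbb R^d$ we put $\bar a=\avg a_i=\frac1d\sum_ia_i$, $|a|_2^2=\avg a_i^2$ and $|a|_\infty=\max_i|a_i|$. Outside Section~\ref{sec:FW}, $c$ and $C$ are positive absolute constants. The symbols $o_P$ and $\mathcal O_P$ denote convergence to zero and boundedness in probability, and ``w.h.p.'' means with probability tending to one.

\paragraph{Outline.} Section~\ref{sec:prelim} collects standard facts and terminology. Section~\ref{sec:P} computes the rank of $P$. Section~\ref{sec:main} compares $X^\star$ with $P$ and proves the main theorems. Section~\ref{sec:FW} treats Frank-Wolfe. One eigenvalue estimate is deferred to the appendix.

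\section{Preliminaries}\label{sec:prelim}
We use the following Gaussian inequalities.

\begin{fact}\label{fact:gauss}
\begin{enumerate}
\item[(a)] For Hermitian $Z$, $\operatorname{Var}\ip{A_1}{Z}=\sigma\|Z\|_F^2$. For $X\in\cS$, the weighted chi-square variable $v=\ip{A_1}{X}$ satisfies, for $t>0$,
\[\Pr[|v-1|>t]\le2e^{-c\min\{t,t^2\}/(\sigma\|X\|)},\qquad \Pr[v<\tfrac12]\le e^{-1/(8\sigma\|X\|_F^2)},\qquad \Pr[v\le t]\le\sqrt{et}.\]
The first two bounds are from~\cite[Lemma~1]{LM}. The third follows from $\E e^{-v/(2t)}\le(1+1/t)^{-1/2}$.
\item[(b)] (Chevet's inequality~\cite{LT}.) If $\Gamma$ is a standard Gaussian matrix, then
$\E\|M_1\Gamma M_2\|\le C(\|M_1\|\|M_2\|_F+\|M_1\|_F\|M_2\|)$.
\item[(c)] (Suprema of quadratic forms, see~\cite{Ada}.) Let $g$ be a real standard Gaussian vector and let $\Xi=\sup_Q|g^TQg-\Tr Q|$, where $Q$ ranges over a bounded set of symmetric matrices. Then
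\[\Pr[\Xi\ge\E\Xi+t]\le2\exp\left(-c\min\left\{\frac{t^2}{\E\sup_Q\|Qg\|^2},\frac{t}{\sup_Q\|Q\|}\right\}\right).\]
\end{enumerate}
\end{fact}

Let $N=dk$ and $\phi=n/N$, so that $\phi\to0$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\bar A$, and rescale them as
\[x_j=\big((1+\sqrt\phi)^2-\lambda_j\big)/\sqrt\phi.\]
Let $\ai_1<\ai_2<\cdots$ be the eigenvalues of the stochastic Airy operator with parameter $\beta$. Their negatives form the Airy$_\beta$ point process. They tend to infinity, and $(\ai_1,\dots,\ai_m)$ has a density because the process is Pfaffian or determinantal.

\begin{fact}[{\cite[Theorem~1.4]{RRV}}]\label{fact:airy}
For fixed $m$ and arbitrary $N=N(n)\ge n$, the vector $n^{2/3}(x_1,\dots,x_m)$ converges in law to $(\ai_1,\dots,\ai_m)$.
\end{fact}

Define the semicircle distribution function, measured from the edge, and its integral:
\[\nu(x)=\frac1{2\pi}\int_0^{\min\{x,4\}}\sqrt{z(4-z)}\,dz,\qquad \nu_1(x)=\int_0^x\nu(z)\,dz.\]
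The ratio $\nu(x)/x^{3/2}$ is nonincreasing and tends to $2/(3\pi)$ as $x\to0$. Define $\bar x_j\in(0,4]$ by $\nu(\bar x_j)=j/n$, so that $\bar x_j\asymp(j/n)^{2/3}$. Lemma~\ref{lem:edge} in the appendix shows that, for every fixed $\eta>0$,
\begin{equation}\label{edge}
|x_j-\bar x_j|\le\eta\bar x_j+\mathcal O_P(n^{-2/3})\quad\text{uniformly in }1\le j\le n.
\end{equation}

\subsection{Terminology}
\begin{itemize}
\item \emph{Dual slack.} By strict convexity, $v_i^\star=\ip{A_i}{X^\star}$ does not depend on the minimizer $X^\star$. Put $\Sigma^\star=I-\avg A_i/v_i^\star$. The optimality conditions are $\Sigma^\star\succeq0$ and $\Sigma^\star X^\star=0$. Hence $\rank X^\star\le\dim\ker\Sigma^\star$.
\item \emph{Level and depth.} We have $P=(\bar A-\mu I)_+/\sigma$, where the level $\mu$ solves $\sum_j(\lambda_j-\mu)_+=\sigma$. The depth is $s=\lambda_1-\mu$.
\item \emph{Eigenvalue counts.} Put $r=\rank P$ and, for $0<\eta<1$, $r_\pm(\eta)=\#\{j:\lambda_j>\mu\mp\eta s\}$. Thus $r_-(\eta)\le r\le r_+(\eta)$.
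\item \emph{Weighted norm.} Put $\Lambda=\mu I-\bar A$, $W=\Lambda+2sI$ and $\kappa=\Tr(W^{-1})/N$. For Hermitian $M$, let $\|M\|_W=\|W^{-1/2}MW^{-1/2}\|$. Then $|\ip MY|\le\|M\|_W\ip WY$ for all $Y\succeq0$.
\end{itemize}
These definitions give
\begin{equation}\label{basic}
\begin{gathered}
\sigma/r\le s\le\sigma,\qquad \sigma\|P\|_F^2\le\sigma\|P\|=s,\qquad \Lambda+\sigma P=\Lambda_+,\\
sI\preceq W\preceq\Lambda_++2sI,\qquad \pm\Lambda\preceq W.
\end{gathered}
\end{equation}

\section{The rank of the projection}\label{sec:P}
We first bound the quantities that control our error terms.

\begin{lemma}\label{lem:param}
Under~\eqref{A}, each of $\|\bar A-I\|$, $\kappa$ and $s\log d$ is $o_P(1)$, and $rs/\sigma=\mathcal O_P(1)$.
\end{lemma}
\begin{proof}
By~\eqref{edge}, $\|\bar A-I\|=\mathcal O_P(\sqrt\phi)$, and there is a positive integer $j_0=\mathcal O_P(1)$ such that
\[0.9\sqrt\phi\,\bar x_j\le\lambda_1-\lambda_j\le1.1\sqrt\phi\,\bar x_j\quad\text{for all }j\ge j_0.\]
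The eigenvalues of $W$ are $s+\lambda_1-\lambda_j$, so $\kappa\le j_0/(Ns)+C\sqrt\phi$. If $r<j_0$, then $Ns\ge N\sigma/r\ge d/j_0$. Otherwise $Ns\ge N(\lambda_1-\lambda_r)\ge cn^{1/3}$. Hence $\kappa=o_P(1)$.

For every $j$ we have $j(\lambda_j-\mu)\le\sigma$, so $s\le2/j+\lambda_1-\lambda_j$. If $d\ge n^2$, the choice $j=n$ gives $s\le2/n+\mathcal O_P(d^{-1/4})$. If $d<n^2$, the choice $j=\lceil\sqrt n\rceil$ gives $s=\mathcal O_P(n^{-1/3})$. In both cases $s\log d=o_P(1)$.

If $r<4j_0$, then $rs/\sigma\le4j_0$. Otherwise let $j=\lfloor r/4\rfloor$. Since $\bar x_j\le4^{-2/3}\bar x_r$, we get $\lambda_1-\lambda_j\le(\lambda_1-\lambda_r)/2\le s/2$. Hence $\sigma\ge js/2\ge rs/16$.
\end{proof}

The two possible limits of the rank are described by
\begin{equation}\label{Rdef}
R_\beta(z)=1+\#\Big\{m\ge2:\sum_{j=1}^m(\ai_m-\ai_j)<z\Big\},\qquad u=\nu_1^{-1}(\tau n^{-5/3}).
\end{equation}

\begin{lemma}\label{lem:rankP}
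Assume~\eqref{A}. If $\tau\to\tau_0<\infty$, then $r$ converges in law to $R_\beta(\tau_0)$. If $\tau\to\infty$, then $r=(1+o_P(1))\,n\nu(u)$. In both cases, for every $z>0$,
\begin{equation}\label{regular}
\lim_{\eta\to0}\limsup_{n\to\infty}\Pr[r_+(\eta)-r_-(\eta)>zr]=0.
\end{equation}
\end{lemma}
\begin{proof}
Let $\hat u=((1+\sqrt\phi)^2-\mu)/\sqrt\phi$. Since $\sigma/\sqrt\phi=\tau n^{-2/3}$,
\[\sum_j(\hat u-x_j)_+=\tau n^{-2/3},\qquad r=\#\{j:x_j<\hat u\},\qquad r_\pm(\eta)=\#\{j:x_j<\hat u\pm\eta(\hat u-x_1)\}.\]

\textbf{Case 1: $\tau\to\tau_0<\infty$.} We have $r\ge m$ if and only if $n^{2/3}\sum_{j\le m}(x_m-x_j)<\tau$. For $m\ge2$ the limit of this sum in Fact~\ref{fact:airy} has no atoms, which gives the convergence in law. If $\tau_0>0$, then $n^{2/3}\hat u$ converges, jointly with the eigenvalues, to a level that almost surely differs from every $\ai_j$. This gives~\eqref{regular}. If $\tau_0=0$, then $n^{2/3}(\hat u-x_1)\le\tau\to0$, so $r_\pm(\eta)=1$ w.h.p.

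\textbf{Case 2: $\tau\to\infty$.} Since $\nu_1(x)\le Cx^{5/2}$, we have $n^{2/3}u\to\infty$, so $x_1=o_P(u)$. Recall that $\nu(x)\le\nu(bx)\le b^{3/2}\nu(x)$ for $b\ge1$. Together with~\eqref{edge}, this gives, for every fixed $b>0$,
\[\#\{j:x_j<bu\}=(1+o_P(1))\,n\nu(bu).\]
Integrating these monotone functions of $b$, and using $\nu_1(x)\ge\frac25x\nu(x)$, gives $\sum_j(bu-x_j)_+=(1+o_P(1))\,n\nu_1(bu)$. By convexity, $\nu_1(bu)\ge b\nu_1(u)$ for $b>1$ and $\nu_1(bu)\le b\nu_1(u)$ for $b<1$. Hence $\hat u/u\to1$ in probability. The formula for $r$ follows, as do the bounds $r_+(\eta)/r\le(1+\eta)^{3/2}+o_P(1)$ and $r_-(\eta)/r\ge(1-\eta)^{3/2}-o_P(1)$.
\end{proof}

\section{Comparing the optimal solution with the projection}\label{sec:main}
We assume~\eqref{A} throughout this section.

\subsection{Separating the data from their average}
The matrix $P$ depends on all of the $A_i$. A change of variables removes this dependence. Let $B_i=\Gamma_i\Gamma_i^*/k$ be an independent Wishart instance, let $\Gamma=(\Gamma_1,\dots,\Gamma_d)$, and let $\avg B_i=LL^*$ be the Cholesky factorization, with $L$ lower triangular. Write $\bar A=U\diag(\lambda)U^*$, with $U$ a measurable function of $\bar A$.

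\begin{lemma}\label{lem:decouple}
Let $T=\diag(\lambda)^{1/2}L^{-1}$. Given $\bar A$, the tuples $(U^*A_iU)_i$ and $(TB_iT^*)_i$ have the same law. Moreover $\E\|L-I\|\le C\sqrt\phi$.
\end{lemma}
\begin{proof}
Let $V=(V_1,\dots,V_d)$. The matrix $\diag(N\lambda)^{-1/2}U^*V$ has orthonormal rows. Multiplying $V$ on the right by a fixed orthogonal or unitary matrix preserves both $\bar A$ and the law of $V$. So, given $\bar A$, this matrix is uniformly distributed among those with orthonormal rows. The same holds for $N^{-1/2}L^{-1}\Gamma$, which proves the first claim.

By Bartlett's decomposition, $\sqrt NL$ has independent entries, standard Gaussian below the diagonal and distributed as $\chi_{\beta(N-j+1)}/\sqrt\beta$ in position $(j,j)$. By Jensen's inequality, its strictly lower part has expected norm at most that of a full Gaussian matrix, which is at most $C\sqrt n$. Its diagonal part differs from $\sqrt NI$ by at most $C\sqrt n$ in expected norm.
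\end{proof}

Conjugation by $U$ preserves $\cS$, ranks and norms. We may therefore take $\bar A=\diag(\lambda)$ and $A_i=TB_iT^*$. In Lemmas~\ref{lem:fixed}--\ref{lem:uniform} we condition on $\bar A$, and treat it as an arbitrary deterministic sequence with
\[\|\bar A-I\|\to0,\qquad\kappa\to0,\qquad s\log d\to0.\]
By Lemma~\ref{lem:param}, the resulting $o_P$ estimates also hold without conditioning.

Note that $\mu\to1$ and $\|T-I\|=o_P(1)$. For $X\succeq0$ put $Y=T^*XT/\mu$, and let $\Omega=\mu L\bar A^{-1}L^*$. Then $\ip{A_i}X=\mu\ip{B_i}Y$ and $\Tr X=\ip\Omega Y$, so
\begin{equation}\label{Phi}
\Tr X+F(X)/d+\log\mu=\Phi(Y)\equiv\ip\Omega Y-\avg\log\ip{B_i}Y.
\end{equation}
On each ray the left side is smallest at trace one. Hence~\eqref{prob} is equivalent to minimizing $\Phi$ over all $Y\succeq0$. At a minimizer, $\Sigma^\star=\mu^{-1}T\,\nabla\Phi(Y^\star)\,T^*$.

\subsection{An approximate dual certificate}
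For $a\in\mathbb R^d$, let $\cM(a)=\avg a_i(B_i-I)$.

\begin{lemma}\label{lem:fixed}
For deterministic $a$, we have $\E\|\cM(a)\|_W\le C\big(|a|_2\sqrt{\kappa/s}+|a|_\infty\kappa\big)$.
\end{lemma}
\begin{proof}
Let $D=\diag(a)\otimes I_k$, so that $N\cM(a)=\Gamma D\Gamma^*-\E\,\Gamma D\Gamma^*$. Let $\Gamma'$ be an independent copy of $\Gamma$. The matrices $\Gamma_\pm=(\Gamma\pm\Gamma')/\sqrt2$ are independent standard Gaussian matrices, and $\Gamma D\Gamma^*-\Gamma'D\Gamma'^*=\Gamma_+D\Gamma_-^*+\Gamma_-D\Gamma_+^*$. By Jensen's inequality and two applications of Fact~\ref{fact:gauss}(b),
\[N\,\E\|\cM(a)\|_W\le2\E\|W^{-1/2}\Gamma_+D\Gamma_-^*W^{-1/2}\|\le C\big(\|W^{-1/2}\|\|W^{-1/2}\|_F\|D\|_F+\|W^{-1/2}\|_F^2\|D\|\big).\]
Now substitute $\|W^{-1/2}\|^2=1/s$, $\|W^{-1/2}\|_F^2=N\kappa$ and $\|D\|_F^2=N|a|_2^2$.
\end{proof}

The optimal multipliers are $1/\ip{B_i}{Y^\star}$. We approximate them by $y_i$, where
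\[\zeta_i=\ip{B_i-I}{P},\qquad\xi_i=\zeta_i-\bar\zeta,\qquad y_i=1-\xi_i.\]
Fact~\ref{fact:gauss}(a) and~\eqref{basic} give
\begin{equation}\label{zeta}
\E|\zeta|_2^2\le s,\qquad\E|\zeta|_\infty\le C\big(\sqrt{s\log d}+s\log d\big)\to0.
\end{equation}

\begin{lemma}\label{lem:cert}
We have $\Omega-\avg y_iB_i=\Lambda_++E$, where $\|E\|_W=o_P(1)$.
\end{lemma}
\begin{proof}
Since $\bar\xi=0$, the left side equals $L\Lambda\bar A^{-1}L^*+\cM(\xi)$. By~\eqref{basic}, it suffices to show that these two terms are within $o_P(1)$ of $\Lambda$ and $\sigma P$, respectively, in the norm $\|\cdot\|_W$.

\textbf{The first term.} Let $\tilde L=W^{-1/2}LW^{1/2}$. The diagonal entries $w_j$ of $W$ are nondecreasing and $L$ is lower triangular. So $\tilde L-I$ is the entrywise product of $L-I$ with the matrix $(e^{-|\log w_j-\log w_l|/2})_{j,l}$. This matrix is positive semidefinite with unit diagonal, and Schur's inequality gives $\|\tilde L-I\|\le\|L-I\|=o_P(1)$. Since $\|\Lambda W^{-1}\|\le1$,
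\[\|L\Lambda\bar A^{-1}L^*-\Lambda\|_W=\|\tilde L(\Lambda W^{-1})\bar A^{-1}\tilde L^*-\Lambda W^{-1}\|=o_P(1).\]

\textbf{The second term.} Use primes and the signs $\pm$ to mark objects built from $\Gamma'$ and $\Gamma_\pm$ in place of $\Gamma$. Then
\[2(B_i^\pm-I)=(B_i-I)+(B_i'-I)\pm R_i,\qquad R_i=(\Gamma_i\Gamma_i'^*+\Gamma_i'\Gamma_i^*)/k.\]
Gaussian second moments give $\E[\zeta_i'(B_i'-I)]=\sigma P$ and $\E[\ip{R_i}PR_i\mid\Gamma]=\sigma(PB_i+B_iP)$. All cross terms have conditional mean zero, so
\[4\E[\zeta_i^+(B_i^--I)\mid\Gamma]=\zeta_i(B_i-I)+\sigma P-\sigma(PB_i+B_iP).\]
Averaging over $i$ and rearranging yields
\[\cM(\xi)-\sigma P=4\E[\cM^-(\zeta^+)\mid\Gamma]+\sigma P\cM(\mathbf1)+\cM(\mathbf1)\sigma P-\bar\zeta\cM(\mathbf1).\]
The vector $\zeta^+$ is independent of $\Gamma_-$. By Lemma~\ref{lem:fixed} and~\eqref{zeta}, the first term on the right has expected $W$-norm at most $C\sqrt\kappa$. The matrix $\sigma P$ commutes with $W$ and has norm $s$. So the remaining terms have total $W$-norm at most $(2s+|\bar\zeta|)\|\cM(\mathbf1)\|_W=\mathcal O_P(\sqrt\kappa)$.
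\end{proof}

\subsection{Locating the near-optimal points}
Let $\psi(q)=q-1-\log q$. This function satisfies $\psi(q)\ge c\min\{(q-1)^2,1\}$.

\begin{lemma}\label{lem:near}
Let $\epsilon_n\to0$ be deterministic. Uniformly over all $X\in\cS$ with $F(X)\le F(X^\star)+\epsilon_nsd$, the matrix $Y=T^*XT/\mu$ and the numbers $q_i=y_i\ip{B_i}Y$ satisfy
\[\ip{\Lambda_+}Y=o_P(s),\qquad\avg\psi(q_i)=o_P(s),\qquad\sigma\|X-P\|_F^2=o_P(s).\]
\end{lemma}
\begin{proof}
By~\eqref{zeta}, we may assume that all $y_i\in[0.9,1.1]$. Lemma~\ref{lem:cert} gives, for every $Y\succeq0$,
\begin{equation}\label{gapid}
\Phi(Y)-1-\avg\log y_i=\ip{\Lambda_++E}Y+\avg\psi\big(y_i\ip{B_i}Y\big).
\end{equation}
Take $Y_0=P/(1+\bar\zeta)$. Then $q_i^0=y_i\ip{B_i}{Y_0}=1-\xi_i\zeta_i/(1+\bar\zeta)$, so $\avg\psi(q_i^0)=o_P(s)$ by~\eqref{zeta}. Also $\ip{\Lambda_+}P=0$ and $\ip WP\le2s$. Thus~\eqref{gapid} is $o_P(s)$ at $Y_0$, and hence at most $o_P(s)$ at every $Y$ under consideration. Such a $Y$ has trace $1+o_P(1)$. Using $W\preceq\Lambda_++2sI$, we obtain
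\[(1-\|E\|_W)\ip{\Lambda_+}Y+\avg\psi(q_i)\le2s\|E\|_W\Tr Y+o_P(s)=o_P(s).\]
This proves the first two claims.

For the third, fix $\eta\in(0,1)$ and define the deterministic set
\[\mathcal T=\{Z=Y_1-Y_2:\ Y_1,Y_2\succeq0,\ \ip W{Y_1}\le3s,\ \ip W{Y_2}\le3s,\ \sigma\|Z\|_F^2\ge\eta^2s\}.\]
Let $\varrho(Z)^2=\E\ip{B_1}Z^2=(\Tr Z)^2+\sigma\|Z\|_F^2$ and $h(x)=\min\{|x|,1\}$. The variable $\ip{B_1}Z$ is a Gaussian polynomial of degree two, so its fourth moment is at most $C\varrho(Z)^4$. The Paley--Zygmund inequality gives $\E h(\ip{B_1}Z/\varrho(Z))\ge c$. For independent random signs $\varepsilon_i$, Lemma~\ref{lem:fixed} gives
\[\E\sup_{Z\in\mathcal T}\frac{|\avg\varepsilon_i\ip{B_i}Z|}{\varrho(Z)}\le\E|\bar\varepsilon|+\frac{6s}{\eta\sqrt s}\,\E\|\cM(\varepsilon)\|_W\le\frac1{\sqrt d}+\frac{C\sqrt\kappa}\eta\to0.\]
By symmetrization and the contraction principle~\cite{LT}, and since $\varrho(Z)\ge\eta\sqrt s$ on $\mathcal T$,
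\begin{equation}\label{smallball}
\inf_{Z\in\mathcal T}\avg h\big(\ip{B_i}Z/(\eta\sqrt s)\big)\ge c-o_P(1).
\end{equation}
On the other hand, $Z=Y-Y_0$ has $\ip{B_i}Z=(q_i-q_i^0)/y_i$, so
\[\avg h\big(\ip{B_i}Z/(\eta\sqrt s)\big)^2\le\frac C{\eta^2s}\avg\big(\psi(q_i)+\psi(q_i^0)\big)=o_P(1).\]
Comparing with~\eqref{smallball}, w.h.p.\ no such $Y-Y_0$ lies in $\mathcal T$. But $\ip WY$ and $\ip W{Y_0}$ are at most $3s$ w.h.p., so $\sigma\|Y-Y_0\|_F^2<\eta^2s$. Finally, $\|Y_0-P\|_F=o_P(1)\|P\|_F$ and $\|X-Y\|_F=o_P(1)\|Y\|_F$. The third claim now follows from~\eqref{basic}.
\end{proof}

\subsection{Controlling the optimal multipliers}
Lemma~\ref{lem:near} does not exclude many small nonzero eigenvalues in $X^\star$. To exclude them we must control the true dual slack, whose multipliers depend on the data. This calls for a bound that is uniform in the weights. Define
\[\mathcal Z=\{Z\succeq0:\ip WZ\le s,\ \sigma\|Z\|\le s\},\qquad\Xi(a)=\sup_{Z\in\mathcal Z}|\ip{\cM(a)}Z|.\]
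Every $Z\in\mathcal Z$ has trace at most one, and $\Xi$ is a seminorm on $\mathbb R^d$.

\begin{lemma}\label{lem:uniform}
For deterministic $\epsilon_n\to0$, we have $\sup\{\Xi(a):|a|_2\le\epsilon_n\sqrt s,\ |a|_\infty\le3\}=o_P(s)$.
\end{lemma}
\begin{proof}
Let $\|a\|_\circ=\sqrt s|a|_2+s|a|_\infty$, and first fix $a$. Lemma~\ref{lem:fixed} gives $\E\Xi(a)\le C\sqrt\kappa\|a\|_\circ$. Collect the real coordinates of $\sqrt\beta\,\Gamma$ in a standard Gaussian vector $g$. Then $\ip{\cM(a)}Z=g^TQg-\Tr Q$, where $Q$ represents the map $\Gamma\mapsto Z\Gamma D/(\beta N)$ and $D=\diag(a)\otimes I_k$. For $Z\in\mathcal Z$ we have $\|Z\|/(\beta N)\le s/d$. Writing $a^2=(a_i^2)_i$, we get
\[\|Q\|\le\frac{s|a|_\infty}d,\qquad\|Qg\|^2=\frac{\avg a_i^2\ip{B_i}{Z^2}}{\beta N}\le\frac sd\big(|a|_2^2+\Xi(a^2)\big).\]
Since $\E\Xi(a^2)\le C|a|_\infty\|a\|_\circ$, it follows that $\E\sup_Q\|Qg\|^2\le C\|a\|_\circ^2/d$. By Fact~\ref{fact:gauss}(c),
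\[\Pr\big[\Xi(a)>(C\sqrt\kappa+z)\|a\|_\circ\big]\le2e^{-cd\min\{z,z^2\}}\qquad(z>0).\]
In a coordinate subspace of dimension $m$, the unit ball of $\|\cdot\|_\circ$ has a $\frac12$-net of size at most $5^m$. The supremum of $\Xi$ on the ball is at most twice its maximum on the net. Union bounds over $\binom dm5^m$ points now give two estimates.
\begin{itemize}
\item With $m=d$ and $z$ a large constant: w.h.p., $\Xi(a)\le C\|a\|_\circ$ for all $a$.
\item With $m=\lceil\sqrt s\,d\rceil$ there are $e^{o(d)}$ points, so any fixed $z>0$ works. Thus $\Xi(a)\le o_P(1)\|a\|_\circ$ uniformly over vectors with at most $m$ nonzero entries.
\end{itemize}
Split a vector $a$ from the statement into its entries of magnitude at most $s^{1/4}$ and the rest. The first part has $\circ$-norm at most $(\epsilon_n+s^{1/4})s=o(s)$. The second has at most $\epsilon_n^2\sqrt s\,d$ nonzero entries and $\circ$-norm at most $(3+\epsilon_n)s$. Apply the two estimates to the two parts.
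\end{proof}

To use Lemma~\ref{lem:uniform}, we need the optimal multipliers to be bounded. From now on we no longer condition on $\bar A$. The next proof uses the independence of the original matrices $A_i$.

\begin{lemma}\label{lem:loo}
W.h.p., $v_i^\star\ge1/2$ for all $i$.
\end{lemma}
\begin{proof}
Let $X^{(i)}$ minimize $-\sum_{l\ne i}\log\ip{A_l}X$ over $\cS$, chosen as a measurable function of $(A_l)_{l\ne i}$. Put $v_i=\ip{A_i}{X^{(i)}}$. The optimality of $X^\star$ and of $X^{(i)}$ gives
\begin{equation}\label{loo}
0\le F(X^{(i)})-F(X^\star)\le\log(v_i^\star/v_i).
\end{equation}
In particular $v_i^\star\ge v_i$. We claim that w.h.p.
\begin{equation}\label{flat}
\sigma\|X^{(i)}\|_F^2\le\frac1{16\log d}\quad\text{for all }i.
\end{equation}
By Fact~\ref{fact:gauss}(a) and independence, the probability that a given $i$ satisfies this inequality and has $v_i<1/2$ is at most $d^{-2}$. So the claim implies the lemma.

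\textbf{Case 1: $k\ge32\log d$.} Then~\eqref{flat} holds because $\sigma\le2/k$ and $\|X^{(i)}\|_F\le1$.

\textbf{Case 2: $k<32\log d$.} By Fact~\ref{fact:gauss}(a), w.h.p.\ all $v_i\ge d^{-4}$. Also $v_i^\star\le d\lambda_1\le2d$ w.h.p. So~\eqref{loo} is at most $6\log d$. Since $W$ has $r$ eigenvalues that are at most $2s$,
\[\kappa\ge\frac r{2sN}\ge\frac\sigma{2s^2N}\ge\frac1{2s^2k^2d}.\]
Hence $sd\ge\sqrt d/k$ w.h.p. All the $X^{(i)}$ therefore satisfy the hypothesis of Lemma~\ref{lem:near} with $\epsilon_n=192(\log d)^2/\sqrt d$. That lemma and~\eqref{basic} give $\max_i\sigma\|X^{(i)}\|_F^2\le2s$ w.h.p. Since $s\log d=o_P(1)$, this proves~\eqref{flat}.
\end{proof}

\subsection{The rank of the optimal solution}
\begin{theorem}\label{thm:compare}
Under~\eqref{A}, the following limits hold in probability, uniformly over the minimizers $X^\star$ of a Wishart instance:
\[\frac{\|X^\star-P\|_F}{\|P\|_F}\to0,\qquad\frac{\rank X^\star}{\rank P}\to1,\qquad\frac{\dim\ker\Sigma^\star}{\rank P}\to1.\]
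\end{theorem}
\begin{proof}
Lemma~\ref{lem:near} gives $\|X^\star-P\|_F^2=o_P(s/\sigma)$. Since $\|P\|_F^2\ge1/r$ and $rs/\sigma=\mathcal O_P(1)$, the first limit follows. For the other two, we show that for each fixed $\eta\in(0,1)$, w.h.p.
\begin{equation}\label{sandwich}
r_-(\eta)-\eta r\le\rank X^\star\le\dim\ker\Sigma^\star\le r_+(\eta)+\eta r.
\end{equation}
Every subsequence has a further subsequence on which $\tau$ converges in $[0,\infty]$, so~\eqref{regular} then completes the proof.

\textbf{The lower bound.} The matrix $P$ has $r_-(\eta)$ eigenvalues larger than $\eta s/\sigma$. By the Eckart--Young theorem,
\[\big(r_-(\eta)-\rank X^\star\big)(\eta s/\sigma)^2\le\|X^\star-P\|_F^2=o_P(s/\sigma).\]
Since $\sigma/s\le r$, the lower bound follows.

\textbf{The upper bound.} Let $q_i=y_i\ip{B_i}{Y^\star}$ and $a_i=y_i-1/\ip{B_i}{Y^\star}=y_i(1-1/q_i)$. By Lemma~\ref{lem:cert},
\[\nabla\Phi(Y^\star)=\Lambda_++E+\bar aI+\cM(a).\]
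By Lemma~\ref{lem:loo}, w.h.p.\ all $q_i\ge1/3$ and $|a|_\infty\le3$. For $q\ge1/3$, both $(1-1/q)^2$ and $(q-1)^2/q$ are at most $C\psi(q)$. So Lemma~\ref{lem:near} shows that both have average $o_P(s)$, and that $|a|_2^2=o_P(s)$. Moreover $1=\ip\Omega{Y^\star}=\ip{\Lambda_++E}{Y^\star}+\bar q$, whence $\bar q-1=o_P(s)$. By the Cauchy--Schwarz inequality and~\eqref{zeta},
\[\bar a=(\bar q-1)-\avg\frac{(q_i-1)^2}{q_i}-\avg\xi_i\Big(1-\frac1{q_i}\Big)=o_P(s).\]
Lemmas~\ref{lem:cert} and~\ref{lem:uniform} now give
\begin{equation}\label{slack}
\sup_{Z\in\mathcal Z}|\ip{\nabla\Phi(Y^\star)-\Lambda_+}Z|=o_P(s).
\end{equation}

Suppose the upper bound in~\eqref{sandwich} fails. Let $\mathcal V$ be the span of the coordinate vectors with $\lambda_j\le\mu-\eta s$. It has codimension $r_+(\eta)$, and on it $\Lambda_+\succeq\eta W/3$. Since $\nabla\Phi(Y^\star)$ is congruent to $\Sigma^\star$, the space $\mathcal V\cap\ker\nabla\Phi(Y^\star)$ has dimension $m>\eta r$. Choose a basis $z_1,\dots,z_m$ of this space that is orthonormal in the inner product defined by $W$, and put
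\[Z=\frac{\eta s}m\sum_{l=1}^mz_lz_l^*.\]
Then $\ip WZ=\eta s$ and $Z\preceq(\eta s/m)W^{-1}$. Hence $\|Z\|\le\eta/m\le1/r\le s/\sigma$, and $Z\in\mathcal Z$. But $\ip{\nabla\Phi(Y^\star)}Z=0$, while $\ip{\Lambda_+}Z\ge\eta^2s/3$. By~\eqref{slack}, the probability of this tends to zero.
\end{proof}

\begin{theorem}\label{thm:rank}
Assume~\eqref{A}, and let $\tau$, $R_\beta$ and $u$ be as in~\eqref{tau} and~\eqref{Rdef}.
\begin{enumerate}
\item Suppose $\tau\to\tau_0\in[0,\infty)$. Then w.h.p.\ every minimizer has rank equal to $\dim\ker\Sigma^\star$, and this number converges in law to $R_\beta(\tau_0)$. In particular,
\[\Pr[\text{the relaxation is exact}]\to\Pr[\ai_2-\ai_1\ge\tau_0].\]
\item Suppose $\tau\to\infty$. Then w.h.p.\ the relaxation is not exact, and every minimizer has rank $(1+o_P(1))\,n\nu(u)$. If moreover $d=o(kn^3)$, then
\[\rank X^\star=(1+o_P(1))\left(\frac{500}{9\pi^2\beta^3}\right)^{1/5}n^{1/10}\left(\frac dk\right)^{3/10}.\]
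\item We have $\rank X^\star/n\to1$ in probability if and only if $\liminf d/(kn^3)\ge\beta^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:compare} with Lemma~\ref{lem:rankP}. In part 1, $r$ is bounded in probability, so an integer whose ratio to $r$ tends to one equals $r$ w.h.p.

For parts 2 and 3, note that $\nu_1(u)=\frac2\beta\sqrt{d/(kn^3)}$. If $d=o(kn^3)$, then $u\to0$, so $\nu(u)\sim\frac2{3\pi}u^{3/2}$ and $\nu_1(u)\sim\frac4{15\pi}u^{5/2}$. Hence $n\nu(u)\sim(2/(3\pi))^{2/5}(5\tau/2)^{3/5}$, which is the stated formula. Finally, $\nu(u)\to1$ if and only if $\liminf u\ge4$, and $\nu_1(4)=2$. Passing to subsequences on which $\tau$ converges in $[0,\infty]$ gives part 3.
\end{proof}

\section{Application to the inexact Frank-Wolfe algorithm}\label{sec:FW}
Applied to~\eqref{prob}, Algorithm~2 of~\cite{SNS} starts from $X^0\in\cS$ with $F(X^0)<\infty$. At step $t$, an oracle returns $H^t\in\cS$ with $G_t^a=\ip{\nabla F(X^t)}{X^t-H^t}\ge0$. Either $G_t^a>d$, or $H^t$ minimizes $\ip{\nabla F(X^t)}{\cdot}$ over $\cS$ up to an additive error $\delta_t$. The update is $X^{t+1}=(1-\gamma_t)X^t+\gamma_tH^t$, where
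\[\gamma_t=\min\left\{\frac{G_t^a}{D_t(D_t+G_t^a)},1\right\},\qquad D_t^2=\sum_i\frac{\ip{A_i}{H^t-X^t}^2}{\ip{A_i}{X^t}^2},\]
and $\gamma_t=0$ if $G_t^a=0$. The adaptive strategy takes $\delta_t\le\epsilon/2+m_t$, where $m_t=\min_{l<t}G_l^a$. The algorithm stops when $G_t^a\le\epsilon$ and $\delta_t\le3\epsilon/2$. Write $\Delta_t=F(X^t)-F(X^\star)$. In this section constants depend on the instance and on $X^0$.

\begin{prop}\label{prop:FW}
\begin{enumerate}
\item If $\dim\ker\Sigma^\star=1$, the adaptive strategy stops after $\mathcal O(\log(1/\epsilon))$ iterations as $\epsilon\to0$.
\item Suppose that no minimizer has rank one, that $H^t$ has rank one whenever $\gamma_t>0$, and that the stopping test is omitted. Then either $\Sigma^\star X^t=0$ for all large $t$, or $\limsup_{t\to\infty}\Delta_t\,t\log^3t=\infty$.
\end{enumerate}
\end{prop}
\begin{proof}
Self-concordance gives $\Delta_t-\Delta_{t+1}\ge\gamma_tG_t^a-\omega(\gamma_tD_t)$, where $\omega(x)=-x-\log(1-x)\le x^2/(2(1-x))$ on $[0,1)$; see~\cite[Section~3]{SNS}. The choice of $\gamma_t$, and the convexity of $F$, then give
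\begin{equation}\label{descent}
\Delta_t-\Delta_{t+1}\ge\tfrac12\gamma_tG_t^a\ge\tfrac12\gamma_t^2D_t^2,\qquad\Delta_t\ge d\ip{\Sigma^\star}{X^t}.
\end{equation}

\textbf{Part 1.} Here $X^\star=xx^*$, where $x$ spans $\ker\Sigma^\star$. For every $H\in\cS$,
\[\|H-X^\star\|_F^2\le2(1-x^*Hx)\le C\ip{\Sigma^\star}H.\]
In particular $\|X^t-X^\star\|_F^2\le C\Delta_t$. On the initial sublevel set the numbers $\ip{A_i}X$ are bounded away from zero. So $\nabla F$ is Lipschitz there, and $D_t\le C\|H^t-X^t\|_F$. From $G_t^a\ge0$ and $\nabla F(X^\star)=d(\Sigma^\star-I)$ we get
\[d\ip{\Sigma^\star}{H^t}\le\Delta_t+C\sqrt{\Delta_t}\,\|H^t-X^t\|_F.\]
These inequalities together give $D_t^2\le C\Delta_t$, and hence $G_t^a\le\sqrt dD_t\le C\sqrt{\Delta_t}$.

Consider the iterations with $G_t^a>\epsilon$, at which therefore $\Delta_t\ge c\epsilon^2$.
\begin{itemize}
\item If $G_t^a\ge\min\{d,\Delta_t/3\}$, then $G_t^a\ge c\Delta_t$ and $\gamma_t\ge c$. So $\Delta_{t+1}\le(1-c)\Delta_t$.
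\item Otherwise $H^t$ is $\delta_t$-optimal, so $3G_t^a<\Delta_t\le G_t^a+\delta_t$. This gives $\epsilon<G_t^a\le\frac23m_t$, and so $m_{t+1}\le\frac23m_t$.
\end{itemize}
Each case occurs $\mathcal O(\log(1/\epsilon))$ times. The algorithm stops no later than the second iteration with $G_t^a\le\epsilon$.

\textbf{Part 2.} Suppose that $\Delta_t=\mathcal O(1/(t\log^3t))$. Then $(\ip{A_i}{X^t})_i\to v^\star$. The vectors $(\ip{A_i}H)_i$ with $H\in\cS$ of rank one form a compact set that does not contain $v^\star$. Hence $D_t\ge c$ for all large $t$ with $\gamma_t>0$. By~\eqref{descent} and the Cauchy--Schwarz inequality, for large $j$,
\[\sum_{2^j\le t<2^{j+1}}\gamma_t\le C\big(2^j\Delta_{2^j}\big)^{1/2}\le Cj^{-3/2}.\]
So $\prod_{l\ge t}(1-\gamma_l)>0$ for all large $t$. But $\ip{\Sigma^\star}{X^{l+1}}\ge(1-\gamma_l)\ip{\Sigma^\star}{X^l}$, and $\ip{\Sigma^\star}{X^l}\to0$ by~\eqref{descent}. This forces $\ip{\Sigma^\star}{X^t}=0$ for all large $t$.
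\end{proof}

If $\Sigma^\star\ne0$ and $X^0\succ0$, the first alternative in part 2 requires a full step $\gamma_t=1$ onto a vector lying exactly in the proper subspace $\ker\Sigma^\star$.

\paragraph{Consequences for Wishart instances.} By Theorem~\ref{thm:rank}, part 1 applies w.h.p.\ when $\tau\to0$, and part 2 applies w.h.p.\ when $\tau\to\infty$. For the \textsc{Rnd} family, $\tau=2\sqrt{d/n^{2/3}}$. Thus the logarithmic iteration bound holds for $1\ll d\ll n^{2/3}$. In the scaling $d\asymp n$ used in~\cite{SNS}, the subspace $\ker\Sigma^\star$ has dimension of order $n^{1/10}$. For large $n$, geometric decay is then only a transient, unless the iterates become supported exactly on that subspace.

\section{Discussion}
We showed that the solution of a Wishart instance of~\eqref{prob}, including its rank, is asymptotically determined by the single matrix $\bar A$. This gives the exactness threshold of the relaxation and the growth of the rank from one to $n$.

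Our results are asymptotic, and we give no error bounds at the sizes $n\le700$ tested in~\cite{SNS}. The constants in Proposition~\ref{prop:FW} depend on the instance, so that proposition does not predict iteration counts at a fixed moderate accuracy. Finally, our proof needs $\kappa\to0$ and does not cover $dk\asymp n$. That regime includes the relaxation of the permanent of a square Wishart matrix, and its rank law is left open here.

\appendix
\section{Preliminary results}
The following argument is the quadratic form estimate of~\cite{RRV}, arranged so that it applies to all eigenvalues at once.

\begin{lemma}\label{lem:edge}
If $n\to\infty$ and $\phi\to0$, then~\eqref{edge} holds for every fixed $\eta>0$.
\end{lemma}
\begin{proof}
By the bidiagonal model~\cite{DE}, the spectrum of $N\bar A$ is distributed as that of the tridiagonal matrix with diagonal entries $a_j^2+b_j^2$ and off-diagonal entries $a_{j+1}b_j$. Here $a_j\sim\chi_{\beta(N-j+1)}/\sqrt\beta$ and $b_j\sim\chi_{\beta(n-j)}/\sqrt\beta$ are independent, and $b_n=0$. So we may take the $x_j$ to be the eigenvalues of $J-\Theta$. The tridiagonal matrix $J$ has diagonal entries $2$ and off-diagonal entries $-c_j$, where $c_j=\sqrt{1-j/n}$, and
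\[\Theta_{jj}=\frac{a_j^2+b_j^2-N-n}{\sqrt{Nn}},\qquad\Theta_{j,j+1}=\Theta_{j+1,j}=\frac{a_{j+1}b_j}{\sqrt{Nn}}-c_j.\]
Along each diagonal, the entries of $\Theta$ are independent. The $j$th entry has mean of magnitude at most $o(1)j/n+C/n$, and fourth central moment at most $Cn^{-2}$.

Extend $v\in\mathbb R^n$ by zeros and put $v_j'=v_{j+1}-v_j$. With the convention $c_0=0$,
\[v^TJv=\sum_{j=1}^n\big(c_jv_j'^2+(2-c_{j-1}-c_j)v_j^2\big)\ge c\sum_{j=1}^n\Big(v_j'^2+\frac jnv_j^2\Big).\]
Here we used $1-c_j\ge j/(2n)$ and, for $j\ge n/2$, the bound $v_j'^2\le2v_j^2+2v_{j+1}^2$. Consequently $|v^T(\E\Theta)v|\le o(1)\,v^TJv+C\|v\|^2/n$.

Let $z_j$ be the centered entries on one diagonal of $\Theta$, extended by zeros, and let $f_j=v_j^2$ or $f_j=v_jv_{j+1}$ accordingly. Cut the indices into consecutive blocks $I_1,I_2,\dots$ of length $\ell=\lceil n^{1/3}\rceil$. Let $M_p$ be the largest magnitude of an initial partial sum of the $z_j$ in $I_p$. Doob's inequality gives $\E M_p^4\le C(\ell/n)^2\le C\ell^{-4}$. Since $\sum_pp^{-4/3}<\infty$, the variable $K=\max_p\ell M_pp^{-1/3}$ is $\mathcal O_P(1)$.

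We have $|f_{j+1}-f_j|\le(|v_j|+|v_{j+1}|)(|v_j'|+|v_{j+1}'|)$. Summation by parts and Young's inequality give
\begin{align*}
\Big|\sum_jz_jf_j\Big|&\le\sum_pM_p\sum_{j\in I_p}\Big(\frac{|f_j|}\ell+2|f_{j+1}-f_j|\Big)\\
&\le\eta\sum_jv_j'^2+C\Big(K+\frac{K^2}\eta\Big)\sum_p\frac{p^{2/3}}{\ell^2}\sum_{j\in I_p}(v_j^2+v_{j+1}^2).
\end{align*}
Now $C(K+K^2/\eta)p^{2/3}\le\eta(p-1)+\mathcal O_P(1)$ uniformly in $p$, and $(p-1)/\ell^2\le j/n$ for $j\in I_p$. Therefore
\[\pm\Theta\preceq C\eta J+\mathcal O_P(n^{-2/3})I.\]
The eigenvalues of $J$ are $2-h_j/\sqrt n$, where $h_1>\dots>h_n$ are the zeros of the Hermite polynomial $\mathrm{He}_n$. The classical uniform asymptotics for these zeros~\cite{Olver} give $\max_j|2-h_j/\sqrt n-\bar x_j|=\mathcal O(n^{-2/3})$. Since $\eta$ is arbitrary, the min-max principle completes the proof.
\end{proof}

\end{document}
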